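\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Rules}{\mathfrak{R}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tH}{\widetilde{H}}

\title{\bf The Price of an Unknown Representation\\ in Multi-Source Uncertainty Quantification}
\author{Claude}
\date{Autonomous unpublished manuscript}

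\begin{document}
\maketitle

\begin{abstract}
Weighted conformal prediction can borrow labels from sources that do not overlap the target, provided that one is given a sufficient representation in which they do. In general such a representation can be neither learned nor verified. We determine what is lost when it is only known to exist. Suppose that the covariate distributions are known, that the sources are log-concave, and that some unknown linear map is sufficient and makes each target point overlap a fraction $\gamma$ of the sources. We show that the worst-case price in set size is exactly $\lfloor 1/\gamma\rfloor$. For any finite family of prediction rules, a union of that many of their sets matches the target coverage of the best rule, up to an arbitrarily small error. This takes polynomially many source labels, no target labels, and no regularity of the link function. Fewer sets do not suffice at any sample size. Thus the representation is not needed when a majority of the sources overlap the target, and not knowing it costs a factor $K$ when only the union of $K$ sources does. We also obtain finite-sample coverage for any black-box score, allow approximate sufficiency, and prove a lower bound on the sample size.
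\end{abstract}

\section{Introduction}

Suppose that a new laboratory wants to attach a prediction set to every specimen it measures, and has no labeled specimens of its own. Several partner laboratories share their labeled records. Their instruments differ so much that the origin of a specimen can be read off from its measurements, and no record resembles the new specimens. The records can still help if the label depends only on a summary of the measurements in which the laboratories become comparable. A scientist may have good reasons to believe that such a summary exists without being able to name it. How much is this belief worth?

Conformal prediction turns any predictor into prediction sets with finite-sample coverage \citep{vovk}. Weighted conformal prediction (WCP) extends the guarantee to covariate shift \citep{tibs}, but returns trivial sets where source and target do not overlap. \citet{ying} address this by assuming a \emph{domain-invariant sufficient} (DIS) transformation $\Phi$. The response depends on $X$ only through $\Phi(X)$, and in the latent space the sources jointly cover the target. Given $\Phi$, they merge or pool the sources with latent likelihood ratios. Their theory takes $\Phi$ as known, and their image experiments fit it with the help of target data. They point out that the DIS property is hard to check, and ask what happens when it holds only approximately.

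There are two obstacles to dropping the knowledge of $\Phi$. First, it cannot in general be estimated. Cut a square into $M$ equal strips, all vertical or all horizontal, and label each strip by an independent fair coin. In both cases $n$ uniform observations are within $n^2/M$ of pure noise in total variation, so the sufficient direction cannot be found. The second obstacle comes from having several sources. Two maps can explain all source data perfectly while sending the same target point to different sources, and which sources are relevant may change from one target point to the next.

In this paper, we overcome the first obstacle and compute the exact cost of the second, for linear maps and log-concave sources. Let $\gamma$ be the fraction of the sources that overlap a target point under the unknown DIS transformation, and let $m=\lfloor1/\gamma\rfloor$.
\begin{itemize}
\item For any finite family of prediction rules, we select at most $m$ rules at each test point. The union of their sets covers, up to $O(\eps)$, as often as the rule that is best on the target (Theorem~\ref{thm:main}). The sample size is polynomial, and sufficiency may be approximate.
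\item For any score fitted on the sources, we obtain coverage at least $1-\alpha$ with a union of $m$ of its level sets (Theorem~\ref{thm:valid}). The underlying predictor need not work on the target.
\item The number $m$ cannot be reduced, whatever the sample size (Theorem~\ref{thm:size}). For smooth sources, the dependence of the sample size on the ambient dimension, the latent likelihood ratio, the size of the shift and $\eps$ cannot be improved beyond logarithms (Theorem~\ref{thm:sample}).
\end{itemize}
The procedure never identifies $\Phi$. It compares two candidate maps at a time, using signed weights that are correct as soon as one of the two is sufficient. A randomized selection rule makes the unreliable comparisons cancel.

\subsection*{Related work}

Among recent multi-source methods, \citet{yangjin} seek coverage simultaneously over the sources, and \citet{hore} treat targets that have a density with respect to an envelope of the sources. Our target may be disjoint from every source. \citet{pour} calibrates with the likelihood ratio of a low-dimensional sketch, and \citet{jiao} analyze importance weighting after a learned map, with an error term for its insufficiency. Like \citet{ying}, these works commit to one representation.

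It is well known that aligned features and a small source error do not imply a small target error \citep{bendavid,johansson}, and Theorem~\ref{thm:size} is a multi-source version of those examples. Our upper bound shows that, in the present setting, nothing worse can happen. Positive results without overlap were given by \citet{kalavasis} for polynomials and by \citet{dongma} for sums $f_1(x_1)+f_2(x_2)$ of arbitrary functions of Gaussian blocks. The latter is the closest to our Proposition~\ref{prop:pair}. Its constant diverges when the two blocks become nearly collinear, a case we cannot exclude.

The factor $1/\gamma$ recalls list-decodable learning \citep{csv}, where a fixed fraction of the data is trustworthy and a single global list is returned. Here every source is correct, but its relevance depends on the test point, so the list is formed anew at each point. We form it by the pivot rule of \citet{acn}. The learning step draws on specialist experts \citep{fssw}, variance bonuses \citep{auer}, the role of the independence number in online learning \citep{mannor}, and the influence function of \citet{catoni}. The proof of Proposition~\ref{prop:pair} uses Gaussian localization \citep[see][]{cheneldan}, a conductance bound for the two-block Gibbs sampler \citep[compare][]{alz}, and the extrapolation argument of \citet{delaat}.

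\section{Problem formulation}

Let the covariates lie in $\R^d$ and the response in a finite set $\Y$. No bound depends on $|\Y|$, so a real response can be binned as finely as desired. The $K$ sources have covariate distributions $P_1,\dots,P_K$ and the target has covariate distribution $Q$. All domains share the conditional distribution of $Y$ given $X=x$, which we write as a probability vector $H(x)$.

We use the two-level sampling model of \citet{ying}, with known positive weights $\pi$. The observations $(k_i,X_i,Y_i)$, $i\in[n]$, are i.i.d.\ with
\[
k_i\sim\pi,\qquad X_i\sim P_{k_i},\qquad Y_i\sim H(X_i),
\]
and $(X_0,Y_0)\sim Q\times H$ is an independent test point. Put $\bar P=\sum_k\pi_kP_k$. By a Chernoff bound, fixed datasets of sizes $n_k\ge2\pi_kn+\log(K/\eps)$ can simulate this model except with probability $\eps$.

The distributions $P_k$ and $Q$ are known and $H$ is unknown. This is the counterpart of assuming known latent likelihood ratios, which must now be available for every candidate map.

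\subsection*{Role of the number of overlapping sources}

Fix $r\le d$. Let $\mathcal F$ be the set of $r\times d$ matrices whose nonzero rows are orthonormal. Every linear map of rank at most $r$ has the same fibers as a member of $\mathcal F$. A \emph{link} is any measurable map $G$ from $\R^r$ to probability vectors on $\Y$. For $\Phi\in\mathcal F$, let $w_k^\Phi=\mathrm d\Phi_\#Q/\mathrm d\Phi_\#P_k$ be the latent likelihood ratio, set to $\infty$ on the singular part. Fix $\kappa\ge1$, $\gamma\in(0,1]$ and $\eps\in(0,1/20]$.

\begin{definition}
The sources that overlap $x$ under $\Phi$ are
\[
S_\Phi(x)=\{k\in[K]:w_k^\Phi(\Phi x)\le\kappa\}.
\]
The map $\Phi$ is \emph{active} at $x$ if $\pi(S_\Phi(x))\ge\gamma$. It is a \emph{candidate} if it is active on a set of $Q$-probability at least $1-\eps$.
\end{definition}

Whether a map is a candidate does not depend on the labels. With equal weights, the pooled method of \citet{ying} requires $\Phi_\#Q\ll\Phi_\#\bar P$, which makes $\Phi$ a candidate for $\gamma=1/K$ and some finite $\kappa$. Their merged method uses a likelihood ratio for every source, which corresponds to $\gamma=1$. Define
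\[
m=\Big\lfloor\frac1\gamma\Big\rfloor,\qquad
\theta=\max\Big\{\frac{(m+1)\gamma-1}{\binom{m+1}{2}},\ \min_k\pi_k\Big\},\qquad
T=\Big\lceil\frac m\eps\Big\rceil,\qquad
\eta=\frac{\theta\eps}{20T}.
\]
Two maps are \emph{linked} at $x$ if both are active there and $\pi(S_{\Phi_1}(x)\cap S_{\Phi_2}(x))\ge\theta$. Bonferroni's inequality gives $1\ge\sum_i\pi(S_i)-\sum_{i<j}\pi(S_i\cap S_j)$ for any sets $S_i\subseteq[K]$. Since $(m+1)\gamma>1$, it follows that
\begin{equation}\label{eq:pigeon}
\text{among any $m+1$ maps that are active at $x$, two are linked at $x$.}
\end{equation}
The maps in \eqref{eq:pigeon} need not be distinct. We make two assumptions on the covariates.

\begin{itemize}
\item[(A1)] Each $P_k$ is log-concave with covariance at least $I$. The latter is a choice of units. We call the sources \emph{smooth} if each has a density $e^{-V}$ with $V\in C^2$ and $0\preceq\nabla^2V\preceq I$.
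\item[(A2)] The target has a density. There are $R\ge1$ and $B\ge2$ such that, for $X$ drawn from any of $Q,P_1,\dots,P_K$,
\[
\Prob\{|\Pi X|>R\}\le\eta/\kappa
\qquad\text{and}\qquad
\TV(X,X+v)\le B|v|
\]
for all orthogonal projections $\Pi$ of rank at most $2r$ and all $v\in\R^d$.
\end{itemize}
The radius $R$ measures the size of the shift, and $B$ will enter only through a logarithm. The target need not be log-concave. For a large absolute constant $C_0$, put
\[
\Lambda=\begin{cases}
C_0\,\kappa R^2&\text{for smooth sources},\\
C_0\,\kappa^3r^3R^2\eta^{-2}\log(\kappa rR/\eta)&\text{otherwise},
\end{cases}
\qquad\qquad
\lambda=\frac{\theta\eps}{m\Lambda}.
\]
Our only assumption on the labels is that an approximate DIS transformation exists.
\begin{itemize}
\item[(A3)] There are a candidate $\Phi^\star$ and a link $G$, both unknown, such that
\[
\int\|H-G\circ\Phi^\star\|_1^2\dd\bar P\le\lambda\eps
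\qquad\text{and}\qquad
\int\|H-G\circ\Phi^\star\|_1\dd Q\le\eps .
\]
\end{itemize}
Under exact sufficiency both integrals vanish.

\paragraph{Example on Gaussian shifts}
Let $Q=N(0,I)$ and $P_k=N(\mu_k,I)$ with $|\mu_k|\le M$. Suppose that $\Phi^\star\mu_k=0$ for an unknown set of sources of weight $\gamma$. We can take $\kappa=1$ and $R=M+\sqrt{2r}+\sqrt{2\log(1/\eta)}$. The raw ratio $\mathrm dQ/\mathrm dP_k$ has second moment $e^{|\mu_k|^2}$, whereas $\Lambda$ grows like $M^2$.

\medskip
We close with some notation. A \emph{rule} $\C$ assigns a possibly random set $\C(x)\subseteq\Y$ to each $x$. Since links and rules are merely measurable, we dither every covariate, including that of the test point:
\[
\tX_i=X_i+\tau\xi_i,\qquad \xi_i\sim N(0,I)\ \text{independent},\qquad\tau=1/(n^2B).
\]
The coverage of a rule is $\cov(\C)=\Prob\{Y_0\in\C(\tX_0)\}$. Dithering changes a Lipschitz score by $O(\tau\sqrt d)$, and $\tau$ can be made smaller at logarithmic cost by increasing $B$. Let $\Net$ be a maximal $(\tau/n^2)$-separated set of candidates in operator norm. A volume comparison gives $\log|\Net|\le5dr\log(nB)$. The letters $c$ and $C$ denote positive absolute constants.

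\section{Prediction with multiple sources and an unknown transformation}

We first construct weights that serve two maps at once. We then use them to merge prediction rules, and finally to calibrate a given score. All proofs are in the appendix.

\subsection{Paired weights}

For a function $\omega(k,x,y)$, write $\|\omega\|_*^2=\sum_k\pi_k\int\max_y\omega(k,x,y)^2\dd P_k(x)$. This bounds the second moment of $\omega$ on the sources for every conditional distribution of $Y$. Brackets $\langle\cdot,\cdot\rangle$ denote the inner product over $y\in\Y$.

\begin{proposition}\label{prop:pair}
Assume (A1) and (A2), and let $\Phi_1,\Phi_2\in\mathcal F$. Let $u(x,y)$ be measurable with $|u|\le T$, and zero unless $\Phi_1$ and $\Phi_2$ are linked at $x$. Then there is a function $\omega$ with
\[
\|\omega\|_*^2\le\frac\Lambda\theta\int\max_yu(x,y)^2\dd Q(x)
\]
such that, for every link $G$ and for both $i=1$ and $i=2$,
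\[
\Big|\sum_k\pi_k\int\langle\omega(k,x,\cdot),G(\Phi_ix)\rangle\dd P_k(x)-\int\langle u(x,\cdot),G(\Phi_ix)\rangle\dd Q(x)\Big|\le\eps .
\]
\end{proposition}

Thus a source average of $\omega$ estimates the target mean of $u$ whenever one of the two maps is sufficient, and we need not know which. The bound does not depend on the angles between the two maps. If neither map is sufficient, the estimate may be meaningless.

\subsection{Merged prediction sets}

Let $\Rules$ be a finite family of rules, fixed independently of the data. For instance, it may contain a separately trained predictor for each map in $\Net$. An \emph{expert} is a pair $j=(\Phi_j,\C_j)$ in $\J=\Net\times\Rules$. Experts are active or linked when their maps are.

Given a distribution $p$ on $\J$ and a point $x$, draw $J_1,\dots,J_T$ independently from $p$ and scan them in order. An expert is \emph{free at time $t$} if it is active at $x$ and is not linked at $x$ to any expert kept before time $t$. We keep $J_t$ if it is free at time $t$. The merged set is
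\[
\C^p(x)=\bigcup_{t:\ J_t\text{ is kept}}\C_{J_t}(x).
\]
The first kept expert that is linked to $j'$, if there is one, is the \emph{representative} of $j'$. Define
\begin{align*}
v_x(j)&=\sum_{t=1}^T\Prob\{j\text{ is free at time }t\},\\
a_x(j,j')&=\one\{j,j'\text{ are linked at }x\}\sum_{t=1}^T\Prob\{j\text{ and }j'\text{ are both free at time }t\}.
\end{align*}

\begin{lemma}\label{lem:pivot}
At most $m$ experts are kept, and $\sum_jp_jv_x(j)\le m$. The function $a_x$ is symmetric, with $a_x(j,j')\le v_x(j')\le T$. An active expert $j'$ has representative $j$ with probability $p_ja_x(j,j')$, and has no representative with probability at most $v_x(j')/T$.
\end{lemma}

We learn $p$ in one pass through the data, starting from the uniform distribution $p^1$. Let $c_j(x,y)=\Prob\{y\in\C_j(x)\}$. In round $i\in[n]$, compute $a_x$ and $v_x$ from $p=p^i$, and set
\[
u_{jj'}(x,y)=a_x(j,j')\{c_{j'}(x,y)-c_j(x,y)\}.
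\]
Let $\omega_{jj'}$ be the paired weight for $(\Phi_j,\Phi_{j'},u_{jj'})$. Since $u_{j'j}=-u_{jj'}$, we can choose $\omega_{j'j}=-\omega_{jj'}$. The estimated advantage of $j'$ over its representative, and a bonus, are
\[
\rho_i(j')=\sum_jp^i_j\,\omega_{jj'}(k_i,\tX_i,Y_i),
\qquad
\beta_i(j')=\frac\eps m\int v_x(j')\dd Q(x).
\]
With $z_i(j)=\lambda\{\rho_i(j)+3\beta_i(j)\}$, update
\[
p^{i+1}_j\ \propto\ p^i_j\,\{1+z_i(j)+z_i(j)^2/2\}.
\]
Finally, draw $I$ uniformly from $[n]$ and output $\widehat\C=\C^{p^I}$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and suppose that
\begin{equation}\label{eq:n}
n\ \ge\ \frac{m\Lambda}{\theta\eps^2}\Big\{5dr\log(nB)+\log|\Rules|\Big\}.
\end{equation}
Then $\widehat\C(x)$ is always a union of at most $m=\lfloor1/\gamma\rfloor$ sets $\C(x)$ with $\C\in\Rules$, and
\[
\Prob\{Y_0\in\widehat\C(\tX_0)\}\ \ge\ \max_{\C\in\Rules}\cov(\C)-13\eps .
\]
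\end{theorem}

The benchmark is the rule that one would choose knowing both $\Phi^\star$ and $H$. For smooth sources and $\log|\Rules|=\widetilde O(dr)$, where $\widetilde O$ hides logarithms, the two main cases are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Overlap under $\Phi^\star$&Number of sets&Source labels\\
\hline
a majority of the sources, $\gamma>1/2$&$1$&$\widetilde O\big(\kappa R^2dr/\{(2\gamma-1)\eps^2\}\big)$\\
the union of $K$ equally weighted sources&$K$&$\widetilde O\big(K^2\kappa R^2dr/\eps^2\big)$\\
\hline
\end{tabular}
\end{center}
The dependence on $r$ is polynomial, so one may even take $r=d$ and allow every linear map.

The symmetry of $a_x$ is the key to the proof. It gives $\sum_jp^i_j\rho_i(j)=0$ for every observation. Comparisons between two insufficient maps therefore cancel, however wrong they are, and only the comparisons that involve the sufficient map need to be accurate.

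\subsection{Calibrated prediction sets}

Theorem~\ref{thm:main} gives coverage relative to a benchmark. We now obtain a prescribed level $1-\alpha$ from an arbitrary fixed score $s(x,y)$. A model fitted on the sources may be useless at a target point, so we evaluate it at a surrogate source point.

If $\Phi$ is active at $x$, draw $k\in S_\Phi(x)$ with probability proportional to $\pi_k$, and draw $A$ from $P_k$ conditionally on $\Phi A=\Phi x$. Put $\C_{\Phi,t}(x)=\{y:s(A,y)\le t\}$. If $\Phi$ is inactive at $x$, let this set be empty. For $x\sim Q$, the pair $(k,A)$ has density
\[
W_\Phi(k,a)=\frac{w_k^\Phi(\Phi a)}{\pi(S_\Phi(a))}\,\one\{k\in S_\Phi(a),\ \Phi\text{ is active at }a\}\ \le\ \frac\kappa\gamma
\]
with respect to $\pi_kP_k(\mathrm da)$. From a first sample of size $n$, compute the largest weighted quantile
\[
\hat t=\inf\Big\{t:\ \min_{\Phi\in\Net}\frac1n\sum_{i=1}^nW_\Phi(k_i,\tX_i)\one\{s(\tX_i,Y_i)\le t\}\ge1-\alpha+17\eps\Big\}.
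\]
If $\hat t=\infty$, output $\Y$. Otherwise apply the procedure of Theorem~\ref{thm:main} to $\Rules=\{\C_{\Phi,\hat t}:\Phi\in\Net\}$, using a second sample of size $n$.

\begin{theorem}\label{thm:valid}
Assume (A1)--(A3). Let $\eps\le\alpha/21$, and let \eqref{eq:n} hold with $|\Rules|=|\Net|$. Then, for every score,
\[
\Prob\{Y_0\in\widehat\C(\tX_0)\}\ge1-\alpha .
\]
Suppose also that $t^\star\in\R$ satisfies
\begin{equation}\label{eq:tstar}
\E\big[W_\Phi(k_1,\tX_1)\one\{s(\tX_1,Y_1)>t^\star\}\big]\le\alpha-20\eps
\qquad\text{for all }\Phi\in\Net .
\end{equation}
Then, with probability at least $1-\eps$, we have $\hat t\le t^\star$, so that $\widehat\C(x)$ is contained in a union of $m$ sets of the form $\{y:s(a,y)\le t^\star\}$.
\end{theorem}

Condition \eqref{eq:tstar} concerns only source labels. It holds if the conditional miscoverage of $t^\star$ on the sources is at most $\alpha-21\eps$. It also holds if the marginal miscoverage there is at most $(\alpha-20\eps)\gamma/\kappa$. For the absolute residual, the output is then a union of at most $m$ intervals of length at most $2t^\star$. Any sufficiently accurate classifier of the source data yields valid target sets with at most $m$ labels.

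Under majority overlap the maximum over candidates can be avoided, because the target coverage itself can be estimated.

\begin{proposition}\label{prop:majority}
Under the conditions of Theorem~\ref{thm:main} with $\gamma>1/2$, there are estimators $\widehat\cov(\C)$ such that $\max_{\C\in\Rules}|\widehat\cov(\C)-\cov(\C)|\le C\eps$ with probability at least $1-2\eps$.
\end{proposition}

On this event, the smallest rule with $\widehat\cov(\C)\ge1-\alpha+C\eps$ is valid, and it is no larger than any rule in $\Rules$ with coverage at least $1-\alpha+2C\eps$.

\section{Lower bounds}

\subsection{Size of the prediction sets}

\begin{theorem}\label{thm:size}
Suppose that the sources can be divided into $m$ groups of weight at least $\gamma$ each. This holds for equal weights if $K=m$ or if $\gamma K$ is an integer. With $d=2$, $r=1$ and $\kappa=1$, there are covariate distributions and $m$ noiseless conditional distributions $H$, each satisfying (A1)--(A3) with exact sufficiency, with the following properties. One fixed classifier is exact on all sources. Under each $H$, one of $m$ fixed single-label rules has coverage one. Yet for every $n$ and every procedure, the expected size is the same under all $H$, and
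\[
\min_H\ \Prob_H\{Y_0\in\widehat\C(X_0)\}\le\frac{\E|\widehat\C(X_0)|}m .
\]
\end{theorem}

Hence Theorem~\ref{thm:main} fails with $m-1$ sets as soon as $13\eps<1/m$, and any valid procedure has expected size at least $(1-\alpha)m$ on an instance where Theorem~\ref{thm:valid} gives $m$. If the labels of one group in this example are made very noisy, valid sets must be large even when the true target label is deterministic. So for $\gamma\le1/2$, condition \eqref{eq:tstar} cannot be required of $\Phi^\star$ alone.

\begin{remark}
Neither structural assumption can simply be dropped. Mixing the sources of Theorem~\ref{thm:size} gives a single source that is not log-concave, has $\gamma=1$ with $\kappa=m$, and still has price $m$. For linearity, take the source $\mathrm{Unif}[4,12]$ with label $\one\{x>8\}$ and the target $\mathrm{Unif}[-8,-4]$. The maps $x^2$ and $(x-2)^2$ are both injective on the source and have latent ratio at most $2$, but they imply opposite target labels.
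\end{remark}

\subsection{Sample size}

\begin{theorem}\label{thm:sample}
Let $K=r=\gamma=1$, $d\ge C$, $\eps\le c$, $\kappa\ge2$ and $R^2\ge2\log(\kappa/\eta)$. For the source $N(0,I)$, there are a Gaussian target satisfying (A2) with $B\le C\kappa$ and a family $\Rules$ of at most $e^d$ single-label rules with the following property. If a procedure outputs at most one label and attains coverage $\max_{\C\in\Rules}\cov(\C)-13\eps$ whenever some candidate is exactly sufficient, then
\[
n\ \ge\ \frac{c\,\kappa R^2d}{\eps^2\log(\kappa/\eps)} .
\]
\end{theorem}

For these parameters this matches \eqref{eq:n} up to logarithmic factors.

\section{Conclusion and future work}

For log-concave sources, the existence of a linear DIS transformation can replace the knowledge of it. The price is a factor $\lfloor1/\gamma\rfloor$ in set size, so it disappears exactly when the overlapping sources form a strict majority. This gives a reason to collect sources that are redundant with one another: they limit the ambiguity about the representation in a way that more labels cannot.

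The results have several limitations. They are statistical. The number of experts is exponential in $dr$, the paired weights come from a duality argument, and we do not give an efficient algorithm. We assume known covariate distributions. The maps must be linear, although $X$ may itself be a fixed pretrained embedding that satisfies our assumptions. Finally, while the number of sets is optimal, we have not shown that the sample size is optimal in $m/\theta$, in $r$, or for non-smooth sources.

\appendix
\part*{Appendix}

\section{Proof of Proposition~\ref{prop:pair}}

We use the following fact twice. Let $(U_1,U_2)$ have density $e^{-\Psi}$ with $\Psi\in C^2$ and $\ell I\preceq\nabla^2\Psi\preceq LI$, where $\ell\ge0$. Let $e^{-\Psi_1}$ be the density of $U_1$. Then
\begin{equation}\label{eq:marginal}
\ell I\ \preceq\ \nabla^2\Psi_1(U_1)=\E[\nabla^2_{11}\Psi\mid U_1]-\mathrm{Cov}(\nabla_1\Psi\mid U_1)\ \preceq\ LI .
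\end{equation}
The lower bound is Pr\'ekopa's theorem. The identity follows by differentiating under the integral, which is allowed because $\nabla\Psi$ grows at most linearly and $e^{-\Psi}$ decays exponentially.

\begin{lemma}\label{lem:gibbs}
If $\ell>0$ above, then all bounded measurable $f,g$ with values in $\R^\Y$ satisfy
\[
\E\|f(U_1)-\E f(U_1)\|_1^2\le C\,\frac L\ell\ \E\|f(U_1)-g(U_2)\|_1^2 .
\]
\end{lemma}

\begin{proof}
The claim is immediate if either variable has dimension zero. Let $U_1'$ be an independent copy of $U_1$. We first show that, with $A=C\sqrt{L/\ell}$,
\begin{equation}\label{eq:L1}
\E\|f(U_1)-f(U_1')\|_1\le A\,\E\|f(U_1)-g(U_2)\|_1 .
\end{equation}
By summing over coordinates and integrating over level sets, it suffices to treat $f,g$ with values in $\{0,1\}$. Let $\bar g(U_1)=\E[g(U_2)\mid U_1]$, and put $e_0=\E|f(U_1)-g(U_2)|=\E|f-\bar g|$. We have $\nabla\bar g=-\mathrm{Cov}(g,\nabla_1\Psi\mid U_1)$, and \eqref{eq:marginal} gives $\mathrm{Cov}(\nabla_1\Psi\mid U_1)\preceq LI$. Hence $|\nabla\bar g|\le\sqrt L/2$.

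Let $\varphi=\min\{1,(3\bar g-1)_+\}$. Then $|f-\varphi|\le\frac32|f-\bar g|$, and
\[
\E|\nabla\varphi|\le\tfrac32\sqrt L\ \Prob\{1/3\le\bar g\le2/3\}\le\tfrac92\sqrt L\,e_0 .
\]
An $\ell$-strongly log-concave law satisfies the Cheeger inequality $\E|\varphi-\mathrm{med}\,\varphi|\le\sqrt{\pi/(2\ell)}\,\E|\nabla\varphi|$ for Lipschitz $\varphi$ \citep{bakry}. The triangle inequality now gives \eqref{eq:L1}.

To pass to squares, let $M(v)=\|v\|_1v$. Suppose that $a=\|v\|_1\ge b=\|v'\|_1$. Then $M(v)-M(v')=a(v-v')+(a-b)v'$ and $\|M(v)-M(v')\|_1\ge a^2-b^2\ge(a-b)b$. These two facts and $\|v-v'\|_1\le2a$ give
\[
\tfrac14\|v-v'\|_1^2\le\|M(v)-M(v')\|_1\le(a+b)\|v-v'\|_1 .
\]
Subtract the same constant from $f$ and $g$ so that $\E f=0$. Put $\sigma^2=\E\|f\|_1^2$ and $e^2=\E\|f-g\|_1^2$. By Jensen's inequality, \eqref{eq:L1} for $M\circ f$ and $M\circ g$, and Cauchy--Schwarz,
\[
\sigma^2\le\E\|f(U_1)-f(U_1')\|_1^2\le4A\,\E\|M(f)-M(g)\|_1\le4A(2\sigma+e)e .
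\]
Therefore $\sigma\le(8A+1)e$.
\end{proof}

Let $E$ be the sum of the row spaces of $\Phi_1$ and $\Phi_2$, and let $\Pi$ be the projection onto $E$. Then $\dim E\le2r$ and $\Phi_i=\Phi_i\Pi$. In the next lemma, $\kappa$ and $\eta$ may be any positive numbers.

\begin{lemma}\label{lem:single}
Let $P$ have density $e^{-V}$ on $E$, with $V\in C^2$ and $0\preceq\nabla^2V\preceq LI$. Let $\nu$ be a measure on $\R^d$ such that
\[
(\Phi_i)_\#\nu\le\kappa(\Phi_i)_\#P\quad(i=1,2),\qquad
\nu\{|\Pi x|>R\}\le\eta,\qquad
P\{|x|>R\}\le\eta/\kappa .
\]
For every bounded measurable $u$ there is $\omega:E\to\R^\Y$ with
$\int\|\omega\|_\infty^2\dd P\le C\kappa(1+LR^2)\int\max_yu^2\dd\nu$
such that, for every link $G$ and $i=1,2$,
\[
\Big|\int\langle\omega,G\circ\Phi_i\rangle\dd P-\int\langle u,G\circ\Phi_i\rangle\dd\nu\Big|\le3\eta\sup|u| .
\]
\end{lemma}

\begin{proof}
Let $F_i=g_i\circ\Phi_i$, with $g_i$ bounded, measurable and $\R^\Y$-valued, and let $\Delta=\|F_1-F_2\|_1$.

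\emph{Step 1: localization.}
Let $N_i=E\cap\ker\Phi_i$ and $D=3R$. Draw independently $X\sim P$ and centered Gaussians $U_i$ on $N_i$ with covariance $D^2I$. Put $Z=X+U_1+U_2$. Given $Z=z$, the pair $(U_1,U_2)$ has potential
\[
V(z-u_1-u_2)+\frac{|u_1|^2+|u_2|^2}{2D^2},
\]
whose Hessian lies between $D^{-2}I$ and $(2L+D^{-2})I$. Moreover, $F_1(X)=F_1(z-U_2)$ depends only on $U_2$, and $F_2(X)=F_2(z-U_1)$ depends only on $U_1$. Define
\[
h(z)=\E[F_1(X)\mid Z=z],\qquad e_i(a)=\E\|F_i(a)-h(a+U_1+U_2)\|_1^2 .
\]
Lemma~\ref{lem:gibbs}, applied given $Z$, bounds $\int e_1\dd P$. The triangle inequality then bounds $\int e_2\dd P$. We get
\begin{equation}\label{eq:local}
\int(e_1+e_2)\dd P\le C(1+LR^2)\int\Delta^2\dd P .
\end{equation}

\emph{Step 2: transfer.}
Given $x$, draw $A_i$ from $P$ conditionally on $\Phi_iA_i=\Phi_ix$. This is well defined for $\nu$-almost every $x$. After integrating $x$ against $\nu$, the law of $A_i$ is at most $\kappa P$. Let $\chi(x)$ be the conditional probability that $|\Pi x|$, $|A_1|$ and $|A_2|$ are all at most $R$. It does not depend on $g_1,g_2$, and $\int(1-\chi)\dd\nu\le3\eta$.

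Fix $x,A_1,A_2$ in this event. We have
\[
A_2+U_1+U_2=A_1+(U_1+\Pi x-A_1)+(U_2+A_2-\Pi x).
\]
The two shifts lie in $N_1$ and $N_2$ and have joint norm at most $2\sqrt2R$. So the laws of $A_1+U_1+U_2$ and $A_2+U_1+U_2$ are within $2\sqrt2R/(D\sqrt{2\pi})<1/2$ in total variation. For every $z$,
\[
\Delta(x)^2=\|F_1(A_1)-F_2(A_2)\|_1^2\le2\|F_1(A_1)-h(z)\|_1^2+2\|F_2(A_2)-h(z)\|_1^2 .
\]
Integrating $z$ against the minimum of the two laws gives $\Delta(x)^2\le4e_1(A_1)+4e_2(A_2)$. With \eqref{eq:local}, this yields
\begin{equation}\label{eq:transfer}
\int\Delta^2\chi\dd\nu\le C\kappa(1+LR^2)\int\Delta^2\dd P .
\end{equation}

\emph{Step 3: duality.}
The functions $F=F_1-F_2$ form a linear subspace of $L^2(P;\ell_1(\Y))$. By \eqref{eq:transfer}, the functional $F\mapsto\int\langle u,F\rangle\chi\dd\nu$ is well defined on it, with squared norm at most $C\kappa(1+LR^2)\int\max_yu^2\dd\nu$. By the Hahn--Banach theorem it is represented by some $\omega\in L^2(P;\ell_\infty(\Y))$ with the same norm. The subspace contains $G\circ\Phi_1$ and $G\circ\Phi_2$, and removing $\chi$ changes the integral by at most $3\eta\sup|u|$.
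\end{proof}

\begin{lemma}\label{lem:smooth}
Let $P$ be log-concave on $E$ with covariance at least $I$, and let $0<b\le\delta\le1/2$. There is a probability measure $P'=P''+P'''$, where $0\le P''\le(1+\delta)P$ and $P'''\ge0$ has mass at most $b$, whose density $e^{-V'}$ is smooth with $0\preceq\nabla^2V'\preceq Cr^3\delta^{-2}\log(1/b)\,I$.
\end{lemma}

\begin{proof}
Let $q=\dim E$, and let $P$ have density $p$ and mean $\mu$. An isotropic log-concave density on $\R^q$ is at least $e^{-Cq}$ times its supremum on the centered ball of radius $1/9$ \citep[Theorem 5.14]{lv}. After whitening, this gives $p(v)\ge e^{-Cq}\sup p$ for $|v-\mu|\le1/9$.

For such $v$ and $0<t\le1/2$, log-concavity gives $p((1-t)x+tv)\ge e^{-Cqt}p(x)$. So for $X\sim P$, the law of $(1-t)X+tv$ is at most $(1-t)^{-q}e^{Cqt}P$. This is at most $(1+\delta)P$ for $t=c\delta/r$.

Let $P'$ be the law of $(1-t)X+t(\mu+\sigma\xi)$, where $\xi$ is standard Gaussian on $E$ and $1/\sigma=9(\sqrt q+\sqrt{2\log(1/b)})$. Let $P'''$ be the part coming from $\sigma|\xi|>1/9$, an event of probability at most $b$. As the convolution of a log-concave law with a Gaussian, $P'$ satisfies $0\preceq\nabla^2V'\preceq(t\sigma)^{-2}I$.
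\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Let $\nu_k$ be the restriction of $Q$ to $\{x:k\in S_{\Phi_1}(x)\cap S_{\Phi_2}(x)\}$. Then $(\Phi_i)_\#\nu_k\le\kappa(\Phi_i)_\#P_k$. Also $\sum_k\pi_k\nu_k=\varrho Q$, where $\varrho\ge\theta$ wherever $u\ne0$. Put $u'=u/\varrho$, with $0/0=0$. We claim that for each $k$ there is $\omega_k$ with
\begin{equation}\label{eq:persource}
\int\|\omega_k\|_\infty^2\dd P_k\le\Lambda\int\max_y(u')^2\dd\nu_k,\qquad
\Big|\int\langle\omega_k,G\circ\Phi_i\rangle\dd P_k-\int\langle u',G\circ\Phi_i\rangle\dd\nu_k\Big|\le17\eta\sup|u'| .
\end{equation}
Averaging over $k\sim\pi$ then proves the proposition, since $\varrho(u')^2\le u^2/\theta$ and $17\eta T/\theta\le\eps$.

Let $P=\Pi_\#P_k$. For smooth sources, \eqref{eq:marginal} shows that Lemma~\ref{lem:single} applies with $L=1$, and we take $\omega_k=\omega\circ\Pi$.

In general, take $P'$ from Lemma~\ref{lem:smooth} with $\delta=\eta/(2\kappa)$ and $b=(\eta/(\kappa rR))^{C_1}$, for a large absolute constant $C_1$. Then $\TV(P,P')\le\delta+b\le\eta/\kappa$. The set on which $\mathrm d(\Phi_i)_\#P/\mathrm d(\Phi_i)_\#P'>2$ has $(\Phi_i)_\#P$-mass at most $2\eta/\kappa$. Removing the preimages of these two sets from $\nu_k$ removes mass at most $4\eta$. The remaining measure and $P'$ satisfy the hypotheses of Lemma~\ref{lem:single} with $(2\kappa,4\eta)$ in place of $(\kappa,\eta)$. We obtain $\omega'$ whose error, relative to $P'$ and $\nu_k$, is at most $16\eta\sup|u'|$, and
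\[
\int\|\omega'\|_\infty^2\dd P'\le\Lambda'\int\max_y(u')^2\dd\nu_k,
\qquad \Lambda'=C\kappa^3r^3R^2\eta^{-2}\log(1/b).
\]
Take $\omega_k=(\omega'\,\mathrm dP''/\mathrm dP)\circ\Pi$. This at most doubles the second moment. By Cauchy--Schwarz, dropping $P'''$ adds an error of at most $\sqrt{b\Lambda'}\sup|u'|$, which is at most $\eta\sup|u'|$ for large $C_1$. Choosing $C_0$ so that $2\Lambda'\le\Lambda$ proves \eqref{eq:persource}.
\end{proof}

\section{Reduction to finitely many candidates}

\begin{lemma}\label{lem:dither}
Assume (A1)--(A3) and \eqref{eq:n}. Let $\delta=\eps/n$ and $\tH(x)=\E H(x-\tau\xi)$ with $\xi\sim N(0,I)$. There are $\Phi'\in\Net$ and a link $G'$ such that, with $H'=G'\circ\Phi'$:
\begin{itemize}
\item[(a)] the law of $(k_i,\tX_i,Y_i)$ is within $\delta$ in total variation of the \emph{ideal law}, under which $k\sim\pi$, $X\sim P_k$ and $Y\sim\tH(X)$;
\item[(b)] $\int\|\tH-H'\|_1^2\dd\bar P\le4\lambda\eps$;
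\item[(c)] the law of $(\tX_0,Y_0)$ is within $\eps$ in total variation of $Q\times H'$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition \eqref{eq:n} implies $n\ge1/(\lambda\eps)$ and $n\ge C_0R^2d/\eps^2$. In particular $\delta\le\lambda\eps/20$. By (A2), translation by $\tau\xi$ moves each covariate distribution by at most $B\tau\sqrt d\le\delta$ in expected total variation. If the covariate density is $p$, the dithered pair has density $\E[p(x-\tau\xi)H(x-\tau\xi)]$. It is therefore within $\delta$ of $p(x)\tH(x)$. This proves (a) and its analogue for the target.

We may assume that $G$ ignores the coordinates corresponding to zero rows of $\Phi^\star$. Let $G'(z)=\E G(z-\tau\zeta)$ with $\zeta\sim N(0,I_r)$. Then $G'(\Phi^\star x)=\E G(\Phi^\star(x-\tau\xi))$ and $\|G'(z)-G'(z')\|_1\le|z-z'|/\tau$. By Jensen's inequality and (A3),
\[
\int\|\tH-G'\circ\Phi^\star\|_1^2\dd\bar P\le\lambda\eps+4\delta,
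\qquad
\int\|\tH-G'\circ\Phi^\star\|_1\dd Q\le\eps+2\delta .
\]
Choose $\Phi'\in\Net$ within $\tau/n^2$ of $\Phi^\star$, and let $\Pi$ project onto the sum of their row spaces. Then $\|G'(\Phi^\star x)-H'(x)\|_1\le\min\{2,|\Pi x|/n^2\}$. For a log-concave law, $\Prob\{|\Pi X|>R\}\le1/20$ implies $\E|\Pi X|^2\le CR^2$ \citep{borell}. So this difference has $L^2(\bar P)$ norm at most $\delta$, and by (A2) it has $L^1(Q)$ norm at most $2\eta+\delta$. Part (b) follows from $\sqrt{\lambda\eps+4\delta}+\delta\le2\sqrt{\lambda\eps}$. Part (c) follows from $\delta+\frac12(\eps+3\delta+2\eta)\le\eps$.
\end{proof}

From now on, $\cov'$ denotes coverage under $Q\times H'$. By (c), $|\cov(\C)-\cov'(\C)|\le\eps$ for every rule.

\section{Proofs of Lemma~\ref{lem:pivot} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
The kept experts are active and pairwise unlinked, so by \eqref{eq:pigeon} there are at most $m$ of them. The set of experts that are free at time $t$ is independent of $J_t$. Hence $\sum_jp_jv_x(j)$ is the expected number of kept experts. The symmetry and the bounds on $a_x$ are clear from the definitions.

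An active $j'$ has representative $j$ exactly when the two are linked and, at some time $t\le T$, both are free and $J_t=j$. These events are disjoint in $t$, since $j'$ is no longer free afterwards. Their total probability is $p_ja_x(j,j')$. Finally, if $j'$ has no representative, then it is free at all $T$ times. This has probability at most $v_x(j')/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on the number of sets is part of Lemma~\ref{lem:pivot}. The weights can be chosen measurably in $p$. Indeed, $u_{jj'}$ is a polynomial in $p$, and the admissible $\omega$ form a nonempty, weakly compact set with closed graph in a separable Hilbert space.

By Lemma~\ref{lem:dither}(a), we may assume that the sample follows the ideal law, at a cost of $n\delta=\eps$ in coverage. Let $\E_i$ denote expectation given the first $i-1$ observations. Let $\C^\star$ maximize $\cov$ over $\Rules$, and put $j^\star=(\Phi',\C^\star)$.

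\paragraph{Bound on the second moments}
Fix a round $i$ and write $p=p^i$. Lemma~\ref{lem:pivot} gives $\sum_jp_j\beta_i(j)\le\eps$ and $0\le\beta_i\le\eps T/m\le2$. It also gives $\sum_jp_ja_x(j,j')\le1$, and hence $\sum_jp_ja_x(j,j')^2\le v_x(j')$. By convexity and Proposition~\ref{prop:pair},
\begin{equation}\label{eq:var}
\Big\|\sum_jp_j\omega_{jj'}\Big\|_*^2\le\frac\Lambda\theta\int\sum_jp_ja_x(j,j')^2\dd Q\le\frac{\beta_i(j')}\lambda .
\end{equation}
Since $\lambda\le1/36$, it follows that $\E_iz_i(j)^2\le2\lambda\beta_i(j)+18\lambda^2\beta_i(j)^2\le3\lambda\beta_i(j)$.

\paragraph{Bound on the estimated advantage}
Let $Z_i$ be the normalizing constant of the update. Antisymmetry of $\omega_{jj'}$ gives $\sum_jp_j\rho_i(j)=0$, so
\[
\E_i\log Z_i\le\E_iZ_i-1\le3\lambda\eps+\tfrac32\lambda\eps .
\]
For all real $z$ we have $(1+z+z^2/2)(1-z+z^2/2)\ge1$, and therefore $\log(1+z+z^2/2)\ge z-z^2/2$. Thus
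\[
0\ge\log p^{n+1}_{j^\star}\ge-\log|\J|+\sum_{i=1}^n\big\{z_i(j^\star)-z_i(j^\star)^2/2-\log Z_i\big\}.
\]
By \eqref{eq:n}, $\log|\J|\le n\lambda\eps$. Taking expectations and dividing by $n\lambda$ gives
\begin{equation}\label{eq:regret}
\frac1n\sum_{i=1}^n\E\big[\rho_i(j^\star)+\tfrac32\beta_i(j^\star)\big]\le\tfrac{11}2\eps .
\end{equation}

\paragraph{Bound on the true advantage}
Let $D_i=\sum_jp_j\int\langle u_{jj^\star},H'\rangle\dd Q$. Every pair $(j,j^\star)$ involves the map $\Phi'$, through which $H'$ factors. If the labels were drawn from $H'$, the mean of $\rho_i(j^\star)$ would therefore be within $\eps$ of $D_i$, by Proposition~\ref{prop:pair}. By \eqref{eq:var} and Lemma~\ref{lem:dither}(b), replacing $H'$ by $\tH$ changes this mean by at most
$\sqrt{\beta_i(j^\star)/\lambda}\,\sqrt{4\lambda\eps}\le\beta_i(j^\star)/2+2\eps$. Hence
\begin{equation}\label{eq:bias}
D_i\le\E_i\rho_i(j^\star)+\tfrac12\beta_i(j^\star)+3\eps .
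\end{equation}

\paragraph{Bound on the coverage}
Let $g_j(x)=\langle c_j(x,\cdot),H'(x)\rangle\in[0,1]$. The set $\C^p(x)$ contains the set of the representative of $j^\star$. At a point where $\Phi'$ is active, Lemma~\ref{lem:pivot} shows that its conditional coverage under $H'$ is at least
\[
\sum_jp_ja_x(j,j^\star)g_j(x)\ \ge\ g_{j^\star}(x)-\frac{v_x(j^\star)}T-\sum_jp_j\langle u_{jj^\star}(x,\cdot),H'(x)\rangle .
\]
The remaining points have $Q$-mass at most $\eps$, and $u_{jj^\star}$ vanishes there. Integrating, and using $1/T\le\eps/m$ and \eqref{eq:bias}, we get
\[
\cov'(\C^\star)-\cov'(\C^{p^i})\le\eps+\beta_i(j^\star)+D_i\le\E_i\rho_i(j^\star)+\tfrac32\beta_i(j^\star)+4\eps .
\]
By \eqref{eq:regret}, the expectation of the right side, averaged over $i$, is at most $9.5\eps$. Passing from $\cov'$ to $\cov$ costs $2\eps$, and passing from the ideal sample to the actual one costs $\eps$. The total is less than $13\eps$.
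\end{proof}

\section{Proofs of Theorem~\ref{thm:valid} and Proposition~\ref{prop:majority}}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $F_\Phi(t)=\E[W_\Phi(k_1,\tX_1)\one\{s(\tX_1,Y_1)\le t\}]$, and let $\widehat F_\Phi$ be its empirical version. Put $M=\kappa/\gamma\le2m\kappa$. Under the ideal law, $W_\Phi$ has mean in $[1-\eps,1]$. Since $M\delta\le\eps$, its actual mean lies in $[1-2\eps,1+\eps]$. Bernstein's inequality and \eqref{eq:n} show that, for fixed $\Phi$ and $t$, a deviation of $\eps$ in a given direction has probability at most
\begin{equation}\label{eq:bern}
\exp\{-n\eps^2/(3M)\}\le\eps/|\Net| .
\end{equation}
This applies both to $\widehat F_\Phi(t)$ and to the left limit $\widehat F_\Phi(t-)$.

A point and its surrogate under $\Phi'$ have the same value of $H'$. Therefore
\[
\cov'(\C_{\Phi',t})=\sum_k\pi_k\int W_{\Phi'}(k,a)\,\big\langle\one\{s(a,\cdot)\le t\},H'(a)\big\rangle\dd P_k(a).
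\]
By Lemma~\ref{lem:dither}(a,b) and Cauchy--Schwarz, this differs from $F_{\Phi'}(t)$ by at most $M\delta+\sqrt{4M\lambda\eps}\le\eps$. Hence $\cov(\C_{\Phi',t})\ge F_{\Phi'}(t)-2\eps$ for all $t$.

Let $t_0=\inf\{t:F_{\Phi'}(t)\ge1-\alpha+16\eps\}$, which may be infinite. If $\hat t<t_0$, then $\widehat F_{\Phi'}(t_0-)\ge F_{\Phi'}(t_0-)+\eps$. This has probability at most $\eps$. Otherwise, either the output is $\Y$, or $\Rules$ contains a rule with coverage at least $1-\alpha+14\eps$. In both cases, using Theorem~\ref{thm:main} in the second, the coverage given the first sample is at least $1-\alpha+\eps$. This proves the first claim.

Condition \eqref{eq:tstar} gives $F_\Phi(t^\star)\ge1-\alpha+18\eps$ for all $\Phi\in\Net$. The second claim follows from \eqref{eq:bern} and a union bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:majority}]
As before, the sample follows the ideal law except with probability $\eps$. Since $m=1$, any two candidates are linked outside a set of $Q$-mass $2\eps$. For $\Phi_1,\Phi_2\in\Net$ and $\C\in\Rules$, apply Proposition~\ref{prop:pair} to $u(x,y)=\Prob\{y\in\C(x)\}\one\{\Phi_1,\Phi_2\text{ are linked at }x\}$. The resulting weight has $\|\omega\|_*^2\le\Lambda/\theta=\eps/\lambda$. If one of the two maps is $\Phi'$, Lemma~\ref{lem:dither} shows that the mean of $\omega$ is within $6\eps$ of $\cov(\C)$.

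Let $e(\Phi_1,\Phi_2)$ be the median-of-means estimate of that mean. With probability $1-\delta'$, its error is at most $C\|\omega\|_*\sqrt{\log(1/\delta')/n}$. Take $\delta'=\eps/(|\Net|^2|\Rules|)$. By \eqref{eq:n}, all errors are at most $C\eps$ with probability at least $1-\eps$. In the spirit of \citet{jn}, put $\widehat\cov(\C)=\max_{\Phi_1}\min_{\Phi_2}e(\Phi_1,\Phi_2)$. It lies between $\min_{\Phi_2}e(\Phi',\Phi_2)$ and $\max_{\Phi_1}e(\Phi_1,\Phi')$, and both are within $C\eps$ of $\cov(\C)$.
\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Index the groups and the labels by $\Y=\{m+1,\dots,2m\}$. Let $Q$ be uniform on the centered disc of radius $2$, which has covariance $I$. Let each source in group $i$ be the translate of $Q$ by $\mu_i=5m(i,i^2)$. Then (A1) and (A2) hold. For $j\in\Y$, put
\[
\Phi_jx=\frac{x_2-jx_1}{\sqrt{1+j^2}},
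\qquad\text{so that}\qquad
\Phi_j\mu_i=\frac{5m\,i(i-j)}{\sqrt{1+j^2}} .
\]
Consecutive values of $\Phi_j\mu_i$ increase by $5m(2i+1-j)/\sqrt{1+j^2}\ge5$. So $\Phi_j$ maps the $m$ discs to disjoint intervals of length $4$. Let $G_j$ assign to each latent point the index $i$ of the nearest $\Phi_j\mu_i$, and let $H_j=G_j\circ\Phi_j$.

Since $\Phi_j\mu_j=0$, the target and group $j$ have the same latent law. Hence $\Phi_j$ is a candidate with $\kappa=1$, and $Y_0=j$ almost surely under $H_j$. Under every $H_j$, an observation from group $i$ has label $i$. The joint law of the data and $X_0$ therefore does not depend on $j$, and
\[
\sum_{j\in\Y}\Prob_{H_j}\{Y_0\in\widehat\C(X_0)\}=\sum_{j\in\Y}\Prob\{j\in\widehat\C(X_0)\}=\E|\widehat\C(X_0)| .\qedhere
\]
\end{proof}

Smooth sources do not help. With $Q=N(0,I)$ and sources $N(L\mu_i,I)$, the same construction gives data laws within $2ne^{-3L^2}$ of a common law. The bound then persists until $n$ is exponential in $L^2$.

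\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $\psi(t)=te^{-t^2/2}$. For standard Gaussians $Z,Z'$, the quantity $\E[\psi(Z)\,\mathrm{sign}Z']$ increases with their correlation. Let $b>0$ be its value at correlation $1/2$. Put
\[
\iota=b^2/64,\qquad a=\sqrt2/\kappa,\qquad\sigma=R/\sqrt{2\log(\kappa/\eta)}\ge1,\qquad\beta=52\eps/b\le1/2 .
\]
Write $x=(x_1,x')\in\R\times\R^{d-1}$, and let $Q=N(0,\iota a^2)\otimes N(0,\sigma^2I)$. Then (A2) holds with $B\le C\kappa$. Choose a set $\mathcal V$ of unit vectors in $\R^{d-1}$, with $e^{cd}\le|\mathcal V|\le e^d$, whose pairwise inner products are at most $\iota$ in absolute value. For $v\in\mathcal V$ and $y=\pm1$, define
\[
z_v(x)=x_1+\frac{a\sqrt{1-\iota}}\sigma\,v^\top x',\qquad
\psi_v=\psi(z_v/a),\qquad
H_v(x)_y=\frac{1+y\beta\psi_v(x)}2 .
\]
The variable $z_v$ is $N(0,a^2)$ on the target. On the source it is a centered Gaussian with variance in $[1,2]$. So the latent ratio is at most $\sqrt2/a=\kappa$, and the normalized map $z_v$ is a sufficient candidate for $H_v$.

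Let $\Rules$ consist of the rules $\C_v(x)=\{\mathrm{sign}(v^\top x')\}$. Even after dithering, $v^\top x'$ has correlation at least $1/2$ with $z_v$ on the target. Under $H_v$ we therefore have $\cov(\C_v)\ge\frac12+\beta b/2=\frac12+26\eps$.

Given the data, let $\chi(x)=\Prob\{1\in\widehat\C(x)\}-\Prob\{-1\in\widehat\C(x)\}$, where the probabilities include any dithering. Since $|\widehat\C|\le1$, the conditional coverage under $H_v$ is at most $\frac12+\frac\beta2\int\chi\psi_v\dd Q$. The assumed guarantee gives $\E_v\int\chi\psi_v\dd Q\ge b/2$. So, with probability at least $b/4$ under $H_v$, the vector $v$ belongs to
\[
\mathcal L=\Big\{v'\in\mathcal V:\int\chi\psi_{v'}\dd Q\ge b/4\Big\}.
\]
This list is short. For $v\ne v'$, the target correlation of $z_v$ and $z_{v'}$ is at most $2\iota$ in absolute value. Since $\psi$ is odd and bounded by one, its Hermite expansion gives $|\int\psi_v\psi_{v'}\dd Q|\le2\iota$. By Cauchy--Schwarz, $(|\mathcal L|b/4)^2\le|\mathcal L|+2\iota|\mathcal L|^2$, and hence $|\mathcal L|\le32/b^2$.

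Let $H_0$ be defined like $H_v$, with $x_1$ in place of $z_v$. Bound the Kullback--Leibler divergence by the $\chi^2$ divergence and the density of $x_1$ by one, and use $\int\{\psi(t+h)-\psi(t)\}^2\dd t\le h^2\|\psi'\|_2^2$. This gives
\[
\mathrm{KL}(P_1\times H_v\,\|\,P_1\times H_0)\le2\beta^2\,\E\{\psi(z_v/a)-\psi(x_1/a)\}^2\le\frac{C\beta^2a}{\sigma^2}.
\]
Let $v$ be uniform on $\mathcal V$. The event $v\in\mathcal L$ has probability at least $b/4$ if the data come from $H_v$, and at most $32/(b^2|\mathcal V|)$ if they come from $H_0$. The data processing inequality yields
\[
n\,\frac{C\beta^2a}{\sigma^2}\ \ge\ \frac b4\log\frac{b^2|\mathcal V|}{32}-\log2\ \ge\ cd .
\]
Substituting the values of $a$, $\beta$ and $\sigma$, and using $\eta\ge c\eps^2$, completes the proof.
\end{proof}

\end{document}
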